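# A Short Proof of Cluster Recovery in the Random Cluster Graph Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shamir and Tsur gave two fast algorithms that recover the clusters of a random cluster graph, one for almost equal cluster sizes and one for arbitrary sizes. We prove both of their theorems, running times included, with a single algorithm. The algorithm counts neighbors and tosses coins, and the only probabilistic theorem used in its analysis is Hoeffding's inequality.

## 1 Introduction

Let a set $V$ of $n$ vertices be partitioned into *clusters* $V_1,\dots,V_m$. In a *random cluster graph* $G$ on $V$, the edges are present independently, with probability $p$ inside a cluster and with probability $r<p$ between clusters. The *clustering problem* asks for the partition when only $G$ is seen. Put $\Delta=p-r$ and $k=\min_i|V_i|$.

As in Shamir and Tsur [14], the algorithm receives $m$ and $\Delta$, but not $p$ or $r$. Testing whether two vertices are adjacent takes constant time. We prove the following.

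**Theorem 1.1.** *If $k\ge 10^6\Delta^{-1}\sqrt n\log n$, then the clusters can be found with probability $1-O(1/n)$ in time*
$$O\big(m^4\Delta^{-4}\log^3 n\cdot\min(m,\log n)+m\Delta^{-2}n\log n\big).$$

No other assumption is made on the cluster sizes, and both main theorems of [14] follow.

**Corollary 1.2** ([14, Theorems 1.1 and 1.2])**.** *The clusters can be found with probability $1-O(1/n)$ in each of the following cases.*

1. *If $\max_i|V_i|/k\le 1+1/(10000\log n)$ and $k\ge10^8\Delta^{-1}\sqrt n\log n$, in time*
$$O\big(m^4\Delta^{-4}\log^3n\,(m+\log n)+m\Delta^{-2}n\log n\big)=O\big((m/\log n+1)n^2\big).$$
2. *If $\epsilon>0$ is a constant and $k\ge10^6\,2^{8\cdot3^{\lceil1/\epsilon\rceil+1}}\Delta^{-1}\sqrt{n\log n}\,(\sqrt{\log n}+\Delta^{-\epsilon})$, in time*
$$O\big(m^5\Delta^{-4(1+\epsilon)}\log n+m^3\Delta^{-4}\log^3n+(m^2+m\Delta^{-2})n\log n\big)=O(mn^2/\log n).$$

When quadratic time is allowed, the method needs no parameters.

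**Theorem 1.3.** *Under the hypothesis of Theorem 1.1, an algorithm that receives only $G$ finds the clusters with probability $1-O(1/n)$ in time $O(n^2)$.*

### 1.1 Previous Results

The closest work is that of Condon and Karp [6] and Shamir and Tsur [14], whose algorithms amplify a small bias by repeated degree counting. Other approaches use spectral methods [5, 8, 9, 10, 11, 15], matrix powers [12], or convex programming [1, 4]. Table 1 lists the proofs most relevant here.

| Paper | Requirements | Time | Main tools |
|---|---|---|---|
| Condon & Karp [6] | equal sizes, $m=O(1)$, $\Delta=\Omega(n^{-1/2+\epsilon})$ | $O(n^2)$ | Esseen's inequality, random walks |
| Shamir & Tsur [14] | as in Corollary 1.2 | as in Corollary 1.2 | Esseen's and McDiarmid's inequalities |
| Vu [15] | $k=\Omega(\Delta^{-1}\sqrt n+\Delta^{-2}\log n)$ | polynomial | SVD, norm of a random matrix, Talagrand's inequality |
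| Mukherjee, Peng & Zhang [11] | $k=\Omega(\Delta^{-1}\sqrt n\log n)$, $p$ and $r$ known | polynomial | those of [15] |
| This paper | $k=\Omega(\Delta^{-1}\sqrt n\log n)$ | as in Theorem 1.1 | Hoeffding's inequality |

Table 1: Proofs of exact recovery. The requirements of [11, 15] are given for dense graphs.

The simplest earlier proof of recovery that we know of is Vu's [15]. It covers a wider range of $k$ than ours, and it is short once its tools are granted. However, those tools include a spectral norm bound, a perturbation bound for singular values, and concentration of projections. It also leaves the singular value decomposition to an outside routine, and it does not give the running times of Corollary 1.2, which can be far below $n^2$. In our proof, three elementary lemmas (Section 4) replace all of this machinery and suffice for recovery. One more lemma (Section 3) gives the running times.

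### 1.2 Outline of our approach

Let $d_S(v)$ be the number of neighbors of $v$ in $S$. For $u\in V_1$ and $v\in V_2$ outside $S$, the expectation of $d_S(u)-d_S(v)$ is $\Delta g$, where $g=|S\cap V_1|-|S\cap V_2|$. We call $g$ the *gap*. A set with a wide gap tells the two clusters apart, while no fixed set is likely to tell apart two vertices of one cluster. It is therefore enough to build a short list of sets in which each pair of clusters has a wide gap somewhere. We do not need to know where.

We build sets $S_1,S_2,\dots$ from fresh vertices. A vertex $v$ joins $S_t$ with a probability that is a *random sinusoid* of $d_{S_{t-1}}(v)$. The key fact is that if the current gap $g$ is not yet wide, then the next gap takes no single value with probability above $1/(64|g|)$. So the gap cannot stay narrow for long.

This removes the main difficulties of [14].

- In [14], one cluster must keep its lead over all the others. This calls for two-sided normal approximations, whose errors accumulate over the rounds. We follow two clusters at a time and need one inequality.
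- A periodic rule does not saturate. Whatever the other clusters do, they shift the degrees of both clusters alike, and this only rotates the sinusoid. We need no stopping rule and no second family of samples.
- Unequal sizes, a dominant cluster, and values of $p,r$ near $0$ or $1$ need no separate treatment.

Several ingredients are borrowed. Amplifying a chance fluctuation comes from [6], and using a fresh sample in each round comes from [14]. Growing clusters from a sample and then deleting them appears in [1, 3, 14], and testing candidates by their degrees appears in [11]. Becchetti et al. [2] compare vertices by signatures obtained from several random runs. The sinusoids resemble the random Fourier features of Rahimi and Recht [13]. The use of a negative power as a potential function is a standard drift argument. We have not seen the sinusoidal rule or Lemma 4.1 in earlier work on this problem.

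Section 2 fixes notation. Section 3 reduces the problem to partitioning a sample, Section 4 shows how to partition it, and Section 5 deduces the theorems.

## 2 Preliminaries

Logarithms are natural unless a base is shown. The letter $n$ always refers to the whole input graph, and we may assume that it is large. The vertices have a fixed order, to which the word "first" refers. We write $\mathrm{Bin}(N,q)$ for a binomial random variable.

**Theorem 2.1** (Hoeffding [7])**.** *Let $X$ be a sum of at most $N$ independent $0/1$ random variables, or the number of elements that a uniformly random $N$-subset of a finite set shares with a fixed subset. Then $P[|X-E[X]|\ge a]\le 2e^{-2a^2/N}$ for $a>0$. In particular,*
$$P\big[|X-E[X]|\ge 2\sqrt{N\log n}\,\big]\le 2n^{-8}.$$

We also use Bayes's integral $\int_0^1\binom Nb q^b(1-q)^{N-b}\,dq=1/(N+1)$, valid for $0\le b\le N$. It shows that for every integer $b$,
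$$\int_0^1P[\mathrm{Bin}(N,q)=b]\,dq\le\frac1{N+1}.\tag{1}$$

Given a sample size $l$, we set
$$T=\lceil40\log n\rceil,\qquad D=4\sqrt{l\log n},\qquad K=1000D/\Delta.\tag{2}$$

## 3 The basic algorithm

The algorithm calls a procedure Partition$(U,W_1,\dots,W_T)$. Its arguments are disjoint sets of vertices with $|W_1|=\dots=|W_T|=l$, and it returns a partition of $U$ into *classes*. A cluster $V_i$ is *large* if $|V_i\cap W_t|\ge K$ for every $t$. The procedure is constructed in Section 4, and here we need only the following.

**Property 1.** If the arguments are chosen independently of the edges, then with probability $1-O(n^{-2})$, the set $V_i\cap U$ is a class for every large cluster $V_i$ that meets $U$. The procedure examines no pair of vertices inside $U$. It takes time $O(T(l+|U|)(l+c))$, where $c$ is the number of classes.

Nothing is promised about the other clusters, and several of them may be merged into one class. The algorithm recognizes such a class by its low density.

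**Solve**$(G,m,\Delta)$:

1. Let $R=V$, $k_0=10^6\Delta^{-1}\sqrt n\log n$, and $s=\lceil400\Delta^{-2}\log n\rceil$. Repeat steps 2–6 until $R$ is empty.
2. Let $h=\min(m,|R|/k_0)$ and $l=\lceil10^{10}h^2\Delta^{-2}\log n\rceil$. Define $T,D,K$ by (2).
3. Draw disjoint $l$-subsets $U,W_1,\dots,W_T$ of $R$ uniformly at random.
4. Call Partition$(U,W_1,\dots,W_T)$, and keep the classes of size at least $10K$.
5. For each kept class $C$, let $\rho_C=d_C(v_C)/(|C|-1)$, where $v_C$ is the first vertex of $C$. Let $\tau=\max_C\rho_C-\Delta/2$.
6. For each kept class $C$ with $\rho_C\ge\tau$, let $F$ consist of its first $s$ vertices. **Output** $F\cup\{v\in R-F: d_F(v)\ge\tau s\}$ and remove this set from $R$.

**Lemma 3.1.** *Suppose that Partition has Property 1 and that $k\ge k_0$. Then, with probability $1-O(1/n)$, Solve outputs the clusters within the time bound of Theorem 1.1.*

**Proof.** Consider first one iteration, in which $R$ is a fixed nonempty union of clusters. Then $R$ contains at most $h$ clusters. Since $h^2\le|R|n/k_0^2$, we have $l\le|R|/(50\log n)$, so the $T+1$ samples fit in $R$. The choice of $l$ also gives $l/h\ge25K$ and $K\ge\max(D,s)$.

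There are four bad events.

1. $\big||V_i\cap X|-l|V_i|/|R|\big|\ge D/2$ for some cluster $V_i\subseteq R$ and some sample $X\in\{U,W_1,\dots,W_T\}$.
2. Partition fails.
3. For some kept class $C$, the value $\rho_C$ differs by at least $\Delta/10$ from its expectation given the classes.
4. For some $i$ with $|V_i\cap U|\ge s$, the set $F$ of the first $s$ vertices of $V_i\cap U$ has $|d_F(v)-E[d_F(v)\mid F]|\ge\Delta s/10$ for some $v\notin F$.

Each has probability $O(n^{-2})$. For event 2 this is Property 1. For the others it follows from Theorem 2.1 and a union bound, as $2\sqrt{N\log n}\le\Delta N/10$ whenever $N\ge s$. The theorem applies to event 3 because the classes do not depend on the edges inside $U$. It applies to event 4 because the sets $F$ there are determined by the samples alone. Assume that no bad event occurs.

If $|V_i\cap U|\ge2K$, then $|V_i\cap W_t|>2K-D\ge K$ for all $t$, so $V_i\cap U$ is a class. Hence a kept class $C$ is either *pure*, meaning that it equals some $V_i\cap U$, or has fewer than $2K\le|C|/5$ vertices in each cluster. In the first case $|\rho_C-p|<0.1\Delta$. In the second case the expectation of $\rho_C$ is at most $p-0.8\Delta$, so $\rho_C<p-0.7\Delta$.

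Every cluster of $R$ of size at least $|R|/(2h)$ has $|V_i\cap U|>12.5K-D/2\ge10K$. These clusters cover at least half of $R$. In particular some kept class is pure, and therefore
$$p-0.6\Delta<\tau<p-0.4\Delta.$$
So step 6 uses exactly the pure kept classes. For such a class $V_i\cap U$ and a vertex $v\notin F$, the ratio $d_F(v)/s$ is above $p-0.1\Delta$ if $v\in V_i$, and below $p-0.9\Delta$ otherwise. Thus the iteration outputs exactly the clusters with $|V_i\cap U|\ge10K$, and it at least halves $|R|$.

To combine the iterations, consider an ideal run that draws the samples as Solve does, and always removes the clusters with $|V_i\cap U|\ge10K$. Its sets $R$ and its samples are independent of the edges, so the analysis above applies to each of its iterations. With probability $1-O(n^{-2}\log n)$, no bad event occurs in the first $\lfloor\log_2n\rfloor+1$ of them. In that case Solve coincides with the ideal run and ends after at most $\min(m,\log_2n+1)$ iterations.

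Steps 2–5 take time $O(n+Tl^2)=O(n+m^4\Delta^{-4}\log^3n)$ per iteration. Step 6 takes time $O(sn)$ for each of the $m$ clusters. Adding these gives the bound. ∎

As in [14], bounds on the parameters suffice. The same proof works when $m$ is only an upper bound on the number of clusters and $\Delta$ is only a lower bound on $p-r$, provided that $k\ge k_0$.

## 4 The partition procedure

Identify the plane with $\mathbb C$, and let $\langle\cdot,\cdot\rangle$ be its real inner product. The procedure uses none of $p,r,\Delta,m$.

**Partition**$(U,W_1,\dots,W_T)$:

1. Let $\omega=1/(2D)$ and $S_0=\emptyset$.
2. **For** $t=1,\dots,T$, draw a new point $\xi$ uniformly from the unit disk. Form $S_t$ by including each $v\in W_t$ independently with probability
$$\tfrac12+\tfrac14\big\langle\xi,\;e^{\mathrm i\omega d_{S_{t-1}}(v)}\big\rangle.$$
3. Compute $d_{S_t}(u)$ for all $u\in U$ and all $t$. Call $u,v\in U$ *close* if $|d_{S_t}(u)-d_{S_t}(v)|<D$ for all $t$.
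4. **While** $U$ has an unassigned vertex $u$, make a class of all the unassigned vertices that are close to $u$. **Return** the classes.

For the next two lemmas, fix the arguments, a large cluster (say $V_1$), and any other cluster (say $V_2$). Let
$$g_t=|S_t\cap V_1|-|S_t\cap V_2|.$$

**Lemma 4.1.** *Condition on $S_0,\dots,S_{t-1}$, and suppose that $0<|g_{t-1}|<2D/\Delta$. Then $P[g_t=a]\le1/(64|g_{t-1}|)$ for every integer $a$.*

**Proof.** Write $S=S_{t-1}$, $g=g_{t-1}$, $N_j=|V_j\cap W_t|$, and $\psi_q=1-q+qe^{\mathrm i\omega}$. The edges between $W_t$ and $S$ were not examined in earlier rounds. So for $v\in V_j\cap W_t$, the expectation of $e^{\mathrm i\omega d_S(v)}$ is
$$z_j=\psi_p^{|S\cap V_j|}\,\psi_r^{|S-V_j|}.$$
Different vertices of $W_t$ use different edges and coins. Hence, given $\xi$, we have $g_t=X_1-X_2$, where $X_1$ and $X_2$ are independent and
$$X_j\sim\mathrm{Bin}(N_j,q_j),\qquad q_j=\tfrac12+\tfrac14\langle\xi,z_j\rangle.$$

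We first bound the distance $\lambda$ from $z_1$ to the line through $0$ and $z_2$. The number
$$\psi_p\overline{\psi_r}=pr+(1-p)(1-r)+p(1-r)e^{\mathrm i\omega}+r(1-p)e^{-\mathrm i\omega}$$
has imaginary part $\Delta\sin\omega$, real part at least $\cos\omega$, and modulus at most $1$. Its argument $\delta$ therefore lies between $\Delta\sin\omega$ and $\Delta\tan\omega$. As $\omega\le1/8$, this gives $0.99\Delta\omega\le\delta\le1.01\Delta\omega$. Since $z_1/z_2=(\psi_p/\psi_r)^g$, the angle between $z_1$ and $z_2$ is $\delta|g|$. This angle is less than $\pi/2$, because $\Delta\omega|g|<1$.

Next, let $d=d_S(v)$ for some $v\in V_1\cap W_t$. Its variance is at most $l/4$, so
$$|z_1|\ge E\big[\cos\big(\omega(d-E[d])\big)\big]\ge1-\omega^2l/8\ge0.99.$$
Consequently,
$$\lambda=|z_1|\sin(\delta|g|)\ge0.99^2\cdot\frac2\pi\,\Delta\omega|g|\ge\frac{\Delta|g|}{4D}.\tag{3}$$

We now average over $\xi$. Write $\xi=(x,y)$ in orthonormal coordinates whose first axis points along $z_2$. Then $q_2$ depends only on $x$, while for fixed $x$, the value $q_1$ is an affine function of $y$ with slope $\pm\lambda/4$. By (1), for every $x$ and every integer $b$,
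$$\int P[X_1=b\mid x,y]\,dy\le\frac4{\lambda N_1},$$
where $y$ ranges over the chord $x^2+y^2\le1$. Therefore
$$P[g_t=a]=\frac1\pi\int_{-1}^1\sum_bP[X_2=b\mid x]\int P[X_1=a+b\mid x,y]\,dy\,dx\le\frac8{\pi\lambda N_1}.$$
By (3) and $N_1\ge K=1000D/\Delta$, we have $\lambda N_1\ge250|g|$. Since $8/(250\pi)<1/64$, the lemma follows. ∎

**Lemma 4.2.** *With probability at least $1-2n^{-4}$, some $t\le T$ has $|g_t|\ge2D/\Delta$.*

**Proof.** Let $\Phi(0)=2$, and let $\Phi(a)=|a|^{-1/2}$ for integers $a\ne0$. We claim that
$$E[\Phi(g_t)\mid S_0,\dots,S_{t-1}]\le\tfrac78\,\Phi(g_{t-1})\qquad\text{whenever }|g_{t-1}|<2D/\Delta.\tag{4}$$

If $g_{t-1}\ne0$, put $A=64|g_{t-1}|$. By Lemma 4.1, the left side of (4) is at most
$$\frac1{\sqrt A}+\frac1A\sum_{|a|\le A}\Phi(a)\le\frac1{\sqrt A}+\frac{2+4\sqrt A}{A}\le\frac7{\sqrt A}=\tfrac78\,\Phi(g_{t-1}).$$

If $g_{t-1}=0$, reveal all of round $t$ except the coin of one vertex of $V_1\cap W_t$. The two outcomes of this coin give different values of $g_t$, and each has probability at least $1/4$. So $g_t\ne0$ with probability at least $1/4$, and the left side of (4) is at most $\frac34\cdot2+\frac14=\frac78\Phi(0)$. This proves (4).

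Let $B_t$ be the event that $|g_0|,\dots,|g_t|$ are all below $2D/\Delta$. By (4) and induction, $E[\Phi(g_t)\mathbf 1_{B_t}]\le2(7/8)^t$. Since $\Phi(g_T)\ge n^{-1/2}$ always, we get $P[B_T]\le2\sqrt n\,e^{-T/8}\le2n^{-4}$. ∎

**Lemma 4.3.** *Partition has Property 1.*

**Proof.** The sets $S_t$ do not depend on the edges that touch $U$. By Theorem 2.1, with probability $1-O(n^{-2})$,
$$\big|d_{S_t}(u)-r|S_t|-\Delta|S_t\cap V_i|\big|<D/2\qquad\text{for all $t$, all $i$, and all }u\in V_i\cap U.\tag{5}$$
By Lemma 4.2, with probability $1-O(n^{-2})$, every pair consisting of a large cluster and another cluster has a gap of absolute value at least $2D/\Delta$ in some $S_t$.

Suppose that both statements hold. By (5), vertices of the same cluster are close. If $u$ lies in a large cluster and $v$ lies in another cluster, then $|d_{S_t}(u)-d_{S_t}(v)|>2D-D=D$ for some $t$, so they are not close. Hence $V_i\cap U$ is a class for every large cluster $V_i$ that meets $U$.

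No pair inside $U$ is examined. The degrees take time $O(Tl(l+|U|))$ to compute, and each class takes time $O(T|U|)$ to form. ∎

Exact real arithmetic is not needed. A call tosses at most $n$ coins, so an error of $n^{-3}$ in each bias changes the failure probability by at most $n^{-2}$. This accuracy takes $O(\log n)$ operations per coin on numbers of $O(\log n)$ bits. The cost is absorbed in the time bound, since $l\ge\log n$ in all our calls.

## 5 Clusters of arbitrary sizes

**Proof (Theorem 1.1).** Combine Lemmas 3.1 and 4.3. To make the time bound hold on every run, halt Solve if it exceeds the bound or reaches a step that it cannot perform. ∎

**Proof (Corollary 1.2).** Each hypothesis implies that of Theorem 1.1, so only the running times need to be compared. From $mk\le n$ we get $m^2\Delta^{-2}\log^2n\le n$. Hence the time in Theorem 1.1 is $O(mn^2/\log n)$, which is within both of the coarse bounds. It is plainly within the finer bound of case 1.

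For the finer bound of case 2, it suffices to show that
$$m^4\Delta^{-4}\log^4n=O\big(m^5\Delta^{-4(1+\epsilon)}\log n+n\big).$$
If $m\Delta^{-4\epsilon}\ge\log^3n$, the left side is at most the first term on the right. Otherwise $m<\log^3n$ and $\Delta^{-4}<\log^{3/\epsilon}n$, so the left side is at most $\log^{16+3/\epsilon}n=O(n)$. ∎

**Proof (Theorem 1.3).** Split $V$ at random into three parts whose sizes differ by at most one, and let $l=\lfloor n/(3T)\rfloor$. Call Partition once for each part, drawing $W_1,\dots,W_T$ at random from that part and taking $U$ to be the union of the other two.

For large $n$ we have $l\ge n/(144\log n)$, so
$$E\big[|V_i\cap W_t|\big]\ge kl/n\ge10^6D/(48\Delta)\ge2K.$$
By Theorem 2.1 and Lemma 4.3, with probability $1-O(n^{-2})$ every cluster is large in all three calls, and the classes are exactly the nonempty sets $V_i\cap U$. Any two vertices lie together in one of the three sets $U$, so merging the classes that intersect gives the clusters. The time is $O(Tn(l+m))$, which is $O(n^2)$ since $m\le\sqrt n$. ∎

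## List of Symbols

| Symbol | Meaning | Section |
|---|---|---|
| $n,\ m,\ k$ | number of vertices, number of clusters, smallest cluster size | 1 |
| $p,\ r,\ \Delta$ | the two edge probabilities and their difference | 1 |
| $d_S(v)$ | degree of $v$ into $S$ | 1.2 |
| $l,\ T$ | sample size and number of rounds | 2 |
| $D,\ K$ | $4\sqrt{l\log n}$ and $1000D/\Delta$ | 2 |
| $R,\ h$ | remaining vertices, and a bound on the number of clusters among them | 3 |
| $\omega$ | $1/(2D)$ | 4 |
| $S_t,\ g_t$ | the set built in round $t$, and its gap | 4 |
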